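# Explicit Efficiently Decodable Compressed Sensing with Optimal Dependence on the Signal Length

Claude

*Autonomous unpublished manuscript*

**Abstract**

We construct deterministic ℓ₁/ℓ₁ ("for all") compressed sensing schemes for sparsity $d$ and signal length $N$. The matrices are binary, the signals may have arbitrary signs, and the measurements may be noisy. For every fixed approximation factor $1+\epsilon$ we prove the following.

- (*Strongly explicit matrices*) There is a strongly explicit matrix with $d\log(N/d)\cdot\mathrm{polylog}(2\min\{d,N/d\})$ rows that can be decoded in time $d\cdot\mathrm{polylog}\,N$. The lower bound on the number of rows is $\Omega(d\log(N/d))$.
- (*Optimal matrices for small sparsity*) A deterministic preprocessing step of time $2^{\mathrm{poly}(d)}$ gives a matrix with $O(d\log N)$ rows that can be decoded in time $\mathrm{poly}(d\log N)$. So for $d\le(\log N)^{\gamma}$, with $\gamma>0$ an absolute constant, the lower bound is attained by a deterministic $\mathrm{poly}(N)$-time construction.

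The first result improves the strongly explicit scheme of Ngo, Porat and Rudra, which has $O(d^2\log^2N)$ rows. Our row counts and decoding times are polynomial in $1/\epsilon$, with a larger exponent than theirs.

**Keywords and phrases** Compressed Sensing, Explicit Constructions, Sub-Linear Time Decoding, Lossless Expanders, Dispersers

## 1 Introduction

An ℓ₁/ℓ₁ compressed sensing scheme consists of a $t\times N$ matrix $M$ and a decoder. The decoder sees $Mx+\nu$, where $x\in\mathbb R^N$ is the signal and $\nu$ is noise. It must output a $d$-sparse vector $\hat x$ such that
$$\|x-\hat x\|_1\le(1+\epsilon)\,\mathrm{tail}_d(x)+C'\|\nu\|_1 .$$
Here $\mathrm{tail}_d(x)$ is the ℓ₁ norm of $x$ without its $d$ entries of largest magnitude. We study the "for all" problem, in which one matrix must serve every $x$ and $\nu$.

For fixed $\epsilon$, the optimal number of rows is $\Theta(d\log(N/d))$ [7, 14]. Random matrices attain it with sub-linear decoding time in most parameter ranges [8, 19, 22]. Deterministic constructions have been much weaker. Call a matrix *strongly explicit* if each entry can be computed in time $\mathrm{polylog}\,N$. Ngo, Porat and Rudra [21, Theorem 3.5] gave a strongly explicit matrix with $O(\epsilon^{-2}d^2\log_d^2N)$ rows, decoding time $(d/\epsilon)^2\,\mathrm{polylog}\,N$ and $C'=O(\epsilon/\log N)$.

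Other deterministic schemes do better in $d$ or in $N$, but not optimally in both.

- Incoherent matrices built from codes have $O(d^2\log N)$ rows [20].
- Berinde et al. [3] use expanders to get $d\,2^{(\log\log N)^{O(1)}}$ rows with sub-linear decoding.
- Cheraghchi and Indyk [5] get $d^{1+\alpha}(\log N)^{O(1/\alpha)}$ rows and decoding time for each fixed $\alpha\in(0,1]$, with a constant approximation factor.
- The recent explicit restricted isometries of Kümmerle and Mixon [17] give a stronger guarantee, with $d^{3/2+o(1)}$ rows.

When $N/d$ is constant, the expanders of [4] give the optimal order of rows.

**Our Results.** Let $1\le d\le N/2$ and $0<\epsilon\le1$. Theorem 4.5 gives a binary matrix with
$$t\le d\log(N/d)\cdot\mathrm{poly}\big(\epsilon^{-1}\log(2\min\{d,N/d\})\big)$$
rows and $C'=\epsilon/\log(N/d)$. Any column can be listed in time $\mathrm{poly}(\epsilon^{-1}\log N)$, and decoding takes time $d\cdot\mathrm{poly}(\epsilon^{-1}\log N)$.

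For fixed $\epsilon$, this makes the row count and the decoding time of [21] nearly linear in $d$. It also makes the row count linear in $\log N$: the gap to the lower bound is at most $\mathrm{polylog}(2d)$, however large $N$ is. The noise coefficient has the same order as in [21] for $d\le\sqrt N$.

Theorem 4.7 removes the gap for $d\le N^{1-\Omega(1)}$ and fixed $\epsilon$, at the cost of preprocessing. It gives $d\log N\cdot\mathrm{poly}(1/\epsilon)$ rows after a deterministic search of time $2^{\mathrm{poly}(d/\epsilon)}$. For fixed $\epsilon$, the construction takes $\mathrm{poly}(N)$ time when $d\le(\log N)^\gamma$, and it is strongly explicit when $d\le(\log\log N)^\gamma$. We know of no earlier deterministic polynomial-time construction of optimal size for unbounded $d$ in this range.

The results have two limitations. We do not retain the quadratic dependence on $1/\epsilon$ of [21]. Also, for sparsities such as $d=\sqrt N$, our strongly explicit matrix is still a factor $\mathrm{polylog}\,N$ from optimal.

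**Our Techniques.** As in [21], we concatenate an outer code with an inner measurement matrix. We compose objects called *estimators*, which approximate all but a few coordinates of the signal. There are three steps.

The first step shortens indices from $\log N$ bits to $\mathrm{polylog}\,d$ bits. It needs a code that is a lossless expander and whose rate and alphabet do not depend on $N$. We obtain one by showing that the Alon–Edmonds–Luby construction [2] preserves lossless expansion, at a constant-factor cost in rate and error. That construction is known to preserve list decodability and other local properties of linear codes [15], and we use a charging argument to handle lossless expansion. For affine sources, condensers with optimal dependence on the input length appear in [6].

The second step makes this code decodable. Following Gilbert, Li, Porat and Strauss [8], each symbol carries pointers to its neighbors in an expander. The symbols of one codeword are then collected by clustering, as in Larsen et al. [18] and Li and Nakos [19].

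The third step is an inner matrix whose size is linear in $d$ and polynomial in the index length. We split the signal into buckets and measure each bucket with a wasteful scheme. Indyk [13] split sparse signals using extractors, and dispersers play a similar role in explicit selectors [12]. A disperser promises a typical index only one lightly loaded bucket, so medians cannot be used. Instead we let each bucket report far fewer entries than it is able to estimate. Overloaded buckets then make so few reports that all reports can be accepted.

## 2 Coding Theory and Expander Facts

Logarithms are binary, and every $\mathrm{poly}(\cdot)$ has absolute constants. Arithmetic operations and comparisons on measurements have unit cost. Sparse vectors are stored as lists.

**Binary codes.** There are constants $A\in\mathbb N$ and $0<\delta_0<1/2$ with the following property. For all $L\ge An$, there is a code $\{0,1\}^n\to\{0,1\}^L$ that can be encoded, and decoded from $\delta_0L$ errors, in time $\mathrm{poly}(L)$. Padded Justesen codes [16] will do. We call this *the binary code*.

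**Expanders.** Let $D$ be a power of 4 and $\Delta\ge8$ a power of 2. Powering the Margulis–Gabber–Galil graph [11, Section 8] and duplicating edges gives a $\Delta$-regular undirected multigraph $G(D,\Delta)$ on $[D]$. Its nontrivial normalized eigenvalues have magnitude at most $\lambda=2\Delta^{-1/17}$. Its adjacency matrix is the sum of $\Delta$ permutations $\pi_1,\dots,\pi_\Delta$, each computable and invertible in time $\mathrm{polylog}(D\Delta)$.

Write $e(X,Y)$ for the sum of the adjacency matrix over $X\times Y$. The following are standard [11].

- **(E1)** $e(X,X)\le\Delta|X|(|X|/D+\lambda)$.
- **(E2)** At most $\lambda^2D/\xi^2$ vertices $v$ have $e(v,X)\le(|X|/D-\xi)\Delta$.
- **(E3)** A walk of $m$ steps from a uniform vertex stays in $X$ with probability at most $(|X|/D+\lambda)^m$.

Fix a constant degree $\Delta_0$ for which $\lambda\le1/100$.

▶ **Theorem 2.1** (Dispersers [23]). *For all integers $1\le m\le n$ there is a $\mathrm{poly}(n)$-time map $\Gamma:\{0,1\}^n\times[D]\to[B]$, with $D\le\mathrm{poly}(n)$ and $B\ge2^m/\mathrm{poly}(n)$, such that $|\Gamma(S\times[D])|\ge B/2$ whenever $|S|\ge2^m$.*

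**Lossless codes.** Consider a code $h:\{0,1\}^n\to(\{0,1\}^w)^D$, where the number of positions $D$ is a power of 2. For $k\ge2$, call $h$ *$(k,\rho)$-lossless* if
$$\sum_{p\in[D]}\big(|S|-|h_p(S)|\big)\le\rho D|S|\qquad\text{whenever }|S|\le k .$$
If $\rho<1/2$ then $h$ is injective, so $n\le Dw$. Concatenating a $(k,\rho_1)$-lossless code with a $(k,\rho_2)$-lossless code gives a $(k,\rho_1+\rho_2)$-lossless code.

For the rest of this section, $0<\rho<1/2$ and $\kappa=\lceil\log(4k/\rho)\rceil$.

▶ **Theorem 2.2** ([10]). *For every $b$ there is a $(k,\rho)$-lossless code on $b$ bits with $q$ positions and $\kappa\log q$-bit symbols, where $q$ is the least power of 2 that is at least $b\kappa/\rho$. It can be encoded in time $\mathrm{poly}(q)$.*

This is the Parvaresh–Vardy expander with $\kappa$ components, each the square of the previous one modulo an irreducible polynomial. It expands sets of size at most $2^\kappa$ by a factor $q-(b-1)\kappa$. The next lemma is a routine probabilistic argument, proved in the Appendix.

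▶ **Lemma 2.3.** *For integers $b,v\ge1$, let $\Delta$ be the least power of 2 that is at least $\max\{1,(b+2)/(v\rho)\}$. A $(k,\rho)$-lossless code on $b$ bits with $\Delta$ positions and $(\kappa+v)$-bit symbols can be found in deterministic time $2^{\mathrm{poly}(bkv/\rho)}$. It can then be encoded in time $\mathrm{poly}(bkv/\rho)$.*

We now extend a short lossless code to arbitrarily long inputs.

▶ **Lemma 2.4.** *Let $g$ be a $(k,\rho)$-lossless code on $b$ bits with $\Delta\ge(4k/\rho)^9$ positions and $w$-bit symbols. For every $n\ge b$ there is a $(k,8\rho/\delta_0^2)$-lossless code on $n$ bits with $O(n/b)$ positions and $\Delta w$-bit symbols. Encoding takes time $\mathrm{poly}(n\Delta w)$ plus $O(n)$ evaluations of $g$.*

**Proof.** Let $L$ be the least power of 4 with $Lb\ge An$. Encode $i\in\{0,1\}^n$ with the binary code of length $Lb$, and cut the result into $b$-bit blocks $c_1(i),\dots,c_L(i)$. Using the permutations of $G(L,\Delta)$, define
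$$h_p(i)=\Big(g_j\big(c_{\pi_j^{-1}(p)}(i)\big)\Big)_{j\in[\Delta]},\qquad p\in[L].$$
The assumption on $\Delta$ gives $\lambda^2\le\rho/k$.

Fix $S$ with $|S|\le k$. At each position $p$, choose a maximum collection of disjoint pairs in $S$ that collide under $h_p$. A class of $m$ colliding indices supplies $\lfloor m/2\rfloor\ge(m-1)/2$ pairs. So $\sum_p(|S|-|h_p(S)|)$ is at most twice the total number of chosen pairs.

Call a pair *typical at $p$* if its blocks at $\pi_j^{-1}(p)$ differ for at least $\delta_0\Delta/2$ values of $j$. Any two indices differ in at least $\delta_0L$ blocks. By (E2), a given pair is atypical at no more than $4\lambda^2L/\delta_0^2$ positions. Hence the total number of atypical chosen pairs is at most
$$\frac{|S|^2}{2}\cdot\frac{4\lambda^2L}{\delta_0^2}\le\frac{2\rho L|S|}{\delta_0^2}.$$

To count the typical ones, fix a block $v$. List the distinct values of $c_v$ on $S$ as $a_1,a_2,\dots$, with multiplicities $m_1\ge m_2\ge\cdots$. Let $r_l$ be the number of $j$ for which $g_j(a_l)=g_j(a_{l'})$ for some $l'<l$. Since $g$ is lossless, $r_1+\dots+r_l\le\rho\Delta l$ for every $l$. Summation by parts, as in [3, Lemma 9], gives
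$$\sum_l m_lr_l\le\rho\Delta|S|.\tag{1}$$

Take a typical pair chosen at $p$, and a label $j$ for which its blocks at $v=\pi_j^{-1}(p)$ differ. These two blocks collide under $g_j$. Charge the triple $(i,v,j)$, where $i$ is the member of the pair whose block comes later in the list for $v$.

Since $(v,j)$ determines $p$, and the pairs at $p$ are disjoint, no triple is charged twice. By (1), there are at most $L\rho\Delta|S|$ charges. Each typical pair makes at least $\delta_0\Delta/2$ of them, so there are at most $2\rho L|S|/\delta_0$ typical chosen pairs. Adding the two counts and doubling gives at most $8\rho L|S|/\delta_0^2$. ◀

▶ **Corollary 2.5.** *For every $n$ there are $(k,\rho)$-lossless codes on $n$ bits with either of the following sets of parameters.*

*(i) $w=O(\kappa^2)$ and $D=O(n\kappa^4/\rho^2)$, with encoding time $\mathrm{poly}(n\kappa/\rho)$.*

*(ii) $w=O(\kappa)$ and $Dw=O((n+\kappa)/\rho^2)$, with encoding time $\mathrm{poly}(nk/\rho)$ after a deterministic search of time $2^{\mathrm{poly}(k/\rho)}$.*

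**Proof.** It suffices to reach error $O(\rho)$ and then rescale $\rho$. As base codes, use Theorem 2.2 for (i), and Lemma 2.3 with $v=\kappa$ for (ii). Put $b=\kappa\lceil(4k/\rho)^9\rceil$. If $n\le b$, the base code on $n$ bits already has the stated parameters.

Otherwise apply Lemma 2.4 to the base code on $b$ bits. This gives $O(n/b)$ symbols of $b'$ bits, where $b'=O(b\kappa^3/\rho)$ in case (i) and $b'=O(b/\rho)$ in case (ii). Concatenate with the base code on $b'$ bits. In case (i) that code has $O(b\kappa^4/\rho^2)$ positions and $O(\kappa^2)$-bit symbols. In case (ii) it has $O(b/(\kappa\rho^2))$ positions and $O(\kappa)$-bit symbols. Base codes are only ever used on $\mathrm{poly}(k/\rho)$ bits, which bounds the search time. ◀

The last fact is a variant of the cluster-preserving clustering of [18], combined with Upfal's pruning argument [24]. It is proved in the Appendix. Put $\alpha=\delta_0/2$ and $\beta=10^{-6}\alpha$.

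▶ **Lemma 2.6.** *Let $G=G(D,\Delta_0)$, and let $F$ be a multigraph on $m$ vertices with degrees at most $\Delta_0$. In time $m\cdot\mathrm{poly}(D)$ one can list vertex sets of $F$, each of size at most $(1+\alpha)D$, with the following property. For every induced copy in $F$ of a graph $G[U]$ with $|U|\ge(1-\beta)D$, some listed set contains at least $(1-2\beta)D$ vertices of the copy.*

## 3 Constructions based on one level of concatenation

Signals are now indexed by $\{0,1\}^n$. Let $H_k(x)$ be the set of the $k$ coordinates of $x$ of largest magnitude, and let $x_S$ be $x$ with the entries outside $S$ set to zero. For a map $f$ on indices, define $(f_*x)_\sigma=\sum_{i:f(i)=\sigma}x_i$.

The *load* of $x$ at scale $\theta>0$ is
$$\Lambda_\theta(x)=\sum_i\min\{1,|x_i|/\theta\}.$$
At most $\Lambda_\theta(x)$ entries of $x$ have magnitude $\theta$ or more, and $\Lambda_\theta(f_*x)\le\Lambda_\theta(x)$.

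### 3.1 From estimators to compressed sensing

▶ **Definition 3.1.** Let $K\ge1$ be an integer and $0<\eta\le1$. An *$(n,K,\eta)$-estimator with tolerance $r$ and slack $a$* is a binary matrix $M$ with $2^n$ columns, together with a deterministic decoder, satisfying the following. Whenever
$$\Lambda_\theta(x)\le K\quad\text{and}\quad\|\nu\|_1\le r\theta K,$$
the output $u$ on input $Mx+\nu$ has $|u_i-x_i|\le a\theta$ for all but $\eta K$ indices $i$. These indices are the *exceptions*. The decoder is not told $\theta$, and its time bound holds on all inputs. Unless stated otherwise, $r=a=1$.

We use three simple facts.

- **(F1)** Repeating each row $R$ times and averaging multiplies the tolerance by $R$.
- **(F2)** For an integer $a$, an $(n,aK,\eta/a)$-estimator with slack $a$ is an $(n,K,\eta)$-estimator with slack 1 and the same tolerance. To see this, apply it at scale $\theta/a$.
- **(F3)** The identity matrix, repeated $\lceil1/\eta\rceil$ times, is an $(n,K,\eta)$-estimator for every $K$.

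The next lemma is the usual halving loop for weak recovery systems [8, 22], arranged so that the output is $d$-sparse.

▶ **Lemma 3.2.** *Let $0<\epsilon\le1/5$. Let $k_0$ be the least power of 2 that is at least $2d/\epsilon$, and assume $k_0\le2^n$. For $0\le j\le\log k_0$, put*
$$k_j=k_0/2^j,\qquad K_j=\lceil3(j+1)^2k_j/\epsilon\rceil,\qquad\eta_j=k_j/(4K_j).$$
*Stack one $(n,K_j,\eta_j)$-estimator of tolerance $r$ for each $j$. With one call to each decoder, one can compute a $d$-sparse $\hat x$ such that*
$$\|x-\hat x\|_1\le\mathrm{tail}_d(x)+18\epsilon\big(\mathrm{tail}_d(x)+\|\nu\|_1/r\big).$$
*The remaining work is sorting, and subtracting multiples of $O(k_0)$ columns.*

**Proof.** Start with $v=0$. In round $j$, subtract the measurements of $v$ and run the $j$th estimator on $z=x-v$. If it returns $u$, add $u_J$ to $v$, where $J=H_{k_j}(u)$. After the last round, output $\hat x=v_{H_d(v)}$.

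Fix any $\tau>\mathrm{tail}_d(x)+\|\nu\|_1/r$. Define
$$\psi_1(a)=|a|,\qquad\psi_2(a)=\max\{0,|a|-\epsilon\tau/d\},\qquad s_j=3\epsilon\tau\sum_{l=1}^jl^{-2}\le5\epsilon\tau .$$
We claim that before round $j$ there is a set $S$ with $|S|\le k_j$ such that
$$\sum_{i\notin S}\psi_1(z_i)\le\tau+s_j,\qquad\sum_{i\notin S}\psi_2(z_i)\le s_j.\tag{2}$$
For $j=0$, take $S=H_{k_0}(x)$. Entries outside it have magnitude at most $\tau/(k_0-d)\le\epsilon\tau/d$.

Assume (2), and enlarge $S$ to size exactly $k_j$. Put $\theta=\epsilon\tau/((j+1)^2k_j)$. Then $\Lambda_\theta(z)\le k_j+2\tau/\theta\le K_j$ and $\|\nu\|_1\le r\theta K_j$. So the set $E$ of exceptions has size at most $k_j/4$.

Choose a bijection $\pi:S\setminus J\to J\setminus S$, and let
$$S'=E\cup\{i\in S\setminus J:\pi(i)\in E\}.$$
Then $|S'|\le k_j/2$. For $i\notin S'$ there are three cases.

- If $i\in J$, the new residual at $i$ has magnitude at most $\theta$.
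- If $i\in S\setminus J$, it is unchanged, and $|z_i|\le|u_i|+\theta\le|u_{\pi(i)}|+\theta\le|z_{\pi(i)}|+2\theta$.
- Otherwise it is unchanged and was already counted in (2).

Both functions $\psi$ vanish at zero, and are nondecreasing and 1-Lipschitz in $|a|$. So each sum in (2) grows by at most $3k_j\theta=s_{j+1}-s_j$. This proves the claim.

After the last round, $S$ is empty. The second inequality in (2) then gives $\|z_I\|_1\le6\epsilon\tau$ for every set $I$ of $d$ indices. With $I=H_d(v)$ and $H=H_d(x)$,
$$\|x_I\|_1\ge\|v_I\|_1-6\epsilon\tau\ge\|v_H\|_1-6\epsilon\tau\ge\|x_H\|_1-12\epsilon\tau .$$
Therefore $\|x-\hat x\|_1=\|z_I\|_1+\|x\|_1-\|x_I\|_1\le\mathrm{tail}_d(x)+18\epsilon\tau$. The algorithm does not depend on $\tau$, so we may take the infimum over $\tau$. ◀

### 3.2 A lossless code as the outer code

▶ **Lemma 3.3.** *Let $0<\delta,\eta\le1$, and let $h$ be $(2K,\rho)$-lossless with $\rho=\delta\eta/32$. Let $\Lambda_\theta(x)\le K$, and let $X_1,\dots,X_D$ be sets of symbols with $\sum_p|X_p|\le\delta\eta DK/4$. Call a position $p$ bad for $i$ if*
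$$\text{(a)}\ \sum_{i'\ne i:\ h_p(i')=h_p(i)}|x_{i'}|\ge\theta\qquad\text{or}\qquad\text{(b)}\ \ h_p(i)\in X_p .$$
*Then all but $\eta K$ indices have fewer than $2\delta D$ bad positions.*

**Proof.** For either condition, let $E$ be a set of at most $K$ indices that each satisfy it at $\delta D$ or more positions. We show that $|E|\le\eta K/2$. This is less than $K$, so it also bounds the total number of such indices.

For (a), form a random set $Q$ by including each $i'$ independently with probability $\min\{1,|x_{i'}|/\theta\}$. Count the pairs $(i,p)$ with $i\in E$ and $h_p(i)\in h_p(Q\setminus\{i\})$. A pair satisfying (a) is counted with probability at least $1-\exp(-1)>1/2$. So the expected count is at least $\delta D|E|/2$.

Now split $Q$ into at most $|Q|/K+1$ parts of size at most $K$. A collision class of $m\ge2$ indices has $m\le2(m-1)$. Losslessness, applied to the union of $E$ and one part, therefore shows that this part accounts for at most $4\rho DK$ pairs. Since $\mathbb E|Q|\le K$, the expected count is at most $8\rho DK$. Hence $|E|\le16\rho K/\delta=\eta K/2$.

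For (b),
$$\delta D|E|\le\sum_p\big(|X_p|+|E|-|h_p(E)|\big)\le\delta\eta DK/4+\rho D|E| .$$
As $\rho\le\delta/2$, this gives $|E|\le\eta K/2$. ◀

▶ **Theorem 3.4.** *Put $\delta=\beta/3$. Let $h$ be a $(2K,\delta\eta/32)$-lossless code on $n$ bits, with $D$ positions, $w$-bit symbols and encoding time $P$. Let $M'$ be a $(w',K,\delta\eta/4)$-estimator, where $w'=(\Delta_0+A+1)w$, with tolerance $r$, $t'$ rows and decoding time $T'$. Then there is an $(n,K,\eta)$-estimator with slack 4 such that:*

*(i) it has at most $2Dt'$ rows and tolerance $\delta Dr$;*

*(ii) its decoding time is $T'\cdot\mathrm{poly}(DwP)$;*

*(iii) each column is a stack of at most $2D$ columns of $M'$, whose indices can be computed in time $\mathrm{poly}(DwP)$.*

**Proof.** By repeating each position twice if necessary, assume that $D$ is a power of 4. Let $G=G(D,\Delta_0)$. Since $n\le Dw$, we can encode $i$ with the binary code of length $ADw$. Cut the result into $D$ equal *chunks* $c_p(i)$, and define the $w'$-bit symbol
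$$f_p(i)=\Big(h_p(i),\ \big(h_{\pi_j(p)}(i)\big)_{j\in[\Delta_0]},\ c_p(i)\Big).$$
Its first field is its *name*. Its middle fields are *pointers* to the neighbors of $p$. The $p$th block of measurements is $M'(f_p)_*x$. This gives the row count and (iii).

> **Algorithm 1** Decoding with a lossless outer code
>
> 1. For each $p$, decode block $p$ to obtain a sparse vector $u^p$.
> 2. For each $p$ and each name occurring in the support of $u^p$, keep one symbol $\sigma$ of that name with $|u^p_\sigma|$ largest.
> 3. Form a multigraph $F$ on the kept pairs $(p,\sigma)$. Join $(p,\sigma)$ and $(p',\sigma')$ by as many edges as $G$ has between $p$ and $p'$, provided that the pointers of each symbol to the other position all equal the other symbol's name.
> 4. Apply Lemma 2.6 to $F$. From each listed set, take one chunk per position, using zeros if there is none. Decode the binary code to get a candidate index.
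> 5. Output $u_i=\mathrm{median}_p\,u^p_{f_p(i)}$ for candidates $i$, and $u_i=0$ otherwise.

Names are unique at each position, so $F$ has degrees at most $\Delta_0$. It has at most $DT'$ vertices, and (ii) follows.

Suppose $\Lambda_\theta(x)\le K$ and $\|\nu\|_1\le\delta Dr\theta K$. Call $p$ *noisy* if the noise in block $p$ has norm above $r\theta K$. At most $\delta D$ positions are noisy. At any other position, $u^p$ has at most $\delta\eta K/4$ exceptions, and we let $X_p$ be the set of their names. For noisy $p$, put $X_p=\emptyset$.

By Lemma 3.3, all but $\eta K$ indices $i$ have a set $U$ of at least $(1-\beta)D$ positions that are neither noisy nor bad. Fix such an $i$. For $p\in U$,
$$|u^p_{f_p(i)}-x_i|<2\theta,\qquad\text{and}\qquad|u^p_\sigma|<2\theta\ \text{ for every other }\sigma\text{ with name }h_p(i).$$
If $i$ is a candidate, its median is therefore within $2\theta$ of $x_i$. It remains to show that $i$ is a candidate whenever $|x_i|>4\theta$.

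In that case Step 2 keeps $(p,f_p(i))$ for every $p\in U$, and these vertices induce a copy of $G[U]$ in $F$. Some listed set contains at least $(1-2\beta)D$ of them and at most $(\alpha+2\beta)D$ other vertices. For this set, Step 4 uses at most $(\alpha+4\beta)D\le\delta_0D$ wrong chunks, so it recovers $i$. ◀

### 3.3 A disperser as the outer code

▶ **Theorem 3.5.** *Let $\phi_1,\dots,\phi_D:\{0,1\}^n\to[B]\times\{0,1\}^{n'}$ be injections that can be computed and inverted in time $\mathrm{poly}(n)$, with $B\le DK$. Call the first component of $\phi_j(i)$ a bucket of $i$. Assume that for every $Z\subseteq[B]$ with $|Z|<B/2$, at most $\eta K/4$ indices have all their buckets in $Z$. Put*
$$s=\left\lceil\frac{80D^2K}{\eta B}\right\rceil,\qquad\eta'=\frac{\eta^2}{400D^3}.$$
*Given an $(n',s,\eta')$-estimator with $t'$ rows and decoding time $T'$, there is an $(n,K,\eta)$-estimator with slack 3, $DBt'$ rows and decoding time $DBT'\cdot\mathrm{poly}(n)$. Each of its columns consists of $D$ inner columns and zeros.*

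**Proof.** For each *cell* $(j,b)\in[D]\times[B]$, let $x^{j,b}$ be the part of $(\phi_j)_*x$ indexed by $\{b\}\times\{0,1\}^{n'}$. Measure each $x^{j,b}$ with the inner estimator.

Let $R=\lceil4DK/B\rceil\le5DK/B$. Each cell runs the inner decoder and *reports* at most $2R$ nonzero entries, namely those of largest magnitude. Map the reports back through $\phi_j^{-1}$, discarding those without a preimage. Let $u_i$ be any value reported for $i$, or zero if there is none.

Suppose $\Lambda_\theta(x)\le K$ and $\|\nu\|_1\le\theta K$. Give each cell the weight $\Lambda_\theta(x^{j,b})+\|\nu^{j,b}\|_1/\theta$, where $\nu^{j,b}$ is its noise. The weights sum to at most $2DK$, and the inner guarantee holds in every cell of weight at most $s$. Let $Z$ be the set of buckets whose $D$ cells have total weight above $R$. Then $|Z|<B/2$.

We exclude three sets of indices.

1. Indices reported by a cell of weight above $s$. There are at most $(2DK/s)\cdot2R\le\eta K/4$.
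2. Indices that are exceptions in a cell of weight at most $s$. Since $s\le81D^2K/(\eta B)$, there are at most $DB\eta's\le\eta K/4$.
3. Indices with all their buckets in $Z$. There are at most $\eta K/4$.

For any other index $i$, every reported value is within $\theta$ of $x_i$. Suppose that $i$ is never reported. It lies in some cell of weight at most $R\le s$. In that cell, an estimate of magnitude above $2\theta$ belongs either to an entry of magnitude above $\theta$ or to an exception. There are at most $R+\eta's\le2R$ such estimates, so all of them are reported. Thus the estimate for $i$ has magnitude at most $2\theta$, and $|x_i|\le3\theta$. ◀

## 4 Constructions with multiple levels of concatenation

Call an $(n,K,\eta)$-estimator *fast* if the ones in any column can be listed in time $\mathrm{poly}(n/\eta)$ and decoding takes time $K\cdot\mathrm{poly}(n/\eta)$.

We remove constant slack by (F2) without further comment. When $K\ge2^n$, all the estimators below follow from (F1) and (F3), so the proofs assume $K<2^n$.

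**Strongly explicit construction.** We begin with a wasteful estimator and improve it in stages.

▶ **Corollary 4.1.** *There is an $(n,K,\eta)$-estimator whose number of rows, time to list a column, and decoding time are all $\mathrm{poly}(nK/\eta)$.*

**Proof.** Let $\rho=\delta\eta/32$, and let $q$ be the least power of 2 that is at least $2Kn/\rho$. Regard an index as a polynomial of degree below $n$, and evaluate it on $\mathbb F_q$. Two codewords agree in fewer than $n$ positions, so this code is $(2K,\rho)$-lossless. Apply Theorem 3.4 with (F3), on $O(\log q)$ bits, as the inner estimator. The tolerance is $\delta q\ge1$. ◀

▶ **Corollary 4.2.** *There is a fast $(n,K,\eta)$-estimator with $K\cdot\mathrm{poly}(n/\eta)$ rows.*

**Proof.** If $\eta K<8$, use Corollary 4.1. Otherwise take $\Gamma$ from Theorem 2.1 with $m=\lfloor\log(\eta K/4)\rfloor$, and put $\phi_j(i)=(\Gamma(i,j),i)$. The disperser property gives the hypothesis on $Z$ in Theorem 3.5. It also gives $B\le2D\cdot2^m\le DK$.

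Since $K/B\le\mathrm{poly}(n)/\eta$, both $s$ and $1/\eta'$ are $\mathrm{poly}(n/\eta)$. Use Corollary 4.1 in each of the $DB\le D^2K$ cells. ◀

▶ **Corollary 4.3.** *There is a fast $(n,K,\eta)$-estimator with tolerance $n$ and $Kn\cdot\mathrm{poly}(\eta^{-1}\log(2K))$ rows.*

**Proof.** Apply Theorem 3.4 to the code of Corollary 2.5(i), with $k=2K$ and $\rho=\delta\eta/32$. Here $\kappa=O(\log(2K/\eta))$ and $w=O(\kappa^2)$. For the inner estimator, take Corollary 4.2 on $w'$ bits and repeat each row $w$ times. The number of rows is
$$O(n\kappa^4/\eta^2)\cdot K\cdot\mathrm{poly}(\kappa/\eta),$$
and the tolerance is $\delta Dw\ge\delta n$. Repeat each row $\lceil1/\delta\rceil$ times. The estimator is fast because $D$, $w$ and the encoding time are all $\mathrm{poly}(n/\eta)$. ◀

When $K$ is close to $2^n$, we shorten the indices with expander walks instead. This is a standard device for sources of high entropy [1, 9].

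▶ **Corollary 4.4.** *Let $\ell=\log(2+2^n/K)$. There is a fast $(n,K,\eta)$-estimator with $K\cdot\mathrm{poly}(\ell/\eta)$ rows.*

**Proof.** Let $D$ be the least integer with $(3/4)^{D-1}\le\eta K/2^{n+2}$. Let $n'$ be the least integer such that $n-n'$ is even and
$$n'\ge\max\{(D-1)\log\Delta_0,\ n-\log K\}.$$
Both $D$ and $n'$ are $O(\ell+\log(1/\eta))$. If $n'\ge n$, Corollary 4.2 already gives the result.

Otherwise let $B=2^{n-n'}\le K$, and write an index as $(v,z)\in[B]\times\{0,1\}^{n'}$. The first $(D-1)\log\Delta_0$ bits of $z$ specify a walk $v=v_1,\dots,v_D$ in $G(B,\Delta_0)$. Put $\phi_j(v,z)=(v_j,z)$. This is a bijection, because each step of the walk is a permutation.

By (E3), if $|Z|<B/2$ then at most $2^n(3/4)^{D-1}\le\eta K/4$ indices have all their buckets in $Z$. Apply Theorem 3.5 with Corollary 4.2 as the inner estimator. The number of rows is $DBs\cdot\mathrm{poly}(n'/\eta')$, and $DBs=O(D^3K/\eta)$. The decoding time is bounded in the same way. ◀

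We can now prove the main result.

▶ **Theorem 4.5.** *For all $1\le d\le N/2$ and $0<\epsilon\le1$, there is a binary $t\times N$ matrix $M$ with the following properties.*

*(i) $t\le d\log(N/d)\cdot\mathrm{poly}\big(\epsilon^{-1}\log(2\min\{d,N/d\})\big)$.*

*(ii) The ones in any column can be listed deterministically in time $\mathrm{poly}(\epsilon^{-1}\log N)$.*

*(iii) For all $x\in\mathbb R^N$ and $\nu\in\mathbb R^t$, a deterministic algorithm given $Mx+\nu$ runs in time $d\cdot\mathrm{poly}(\epsilon^{-1}\log N)$ and outputs a $d$-sparse $\hat x$ with*
$$\|x-\hat x\|_1\le(1+\epsilon)\,\mathrm{tail}_d(x)+\frac{\epsilon}{\log(N/d)}\|\nu\|_1 .$$

**Proof.** Apply Lemma 3.2 with $\epsilon/18$ in place of $\epsilon$ and with $r=\log(N/d)$. Take the least $n$ with $2^n\ge\max\{N,k_0\}$, and pad $x$ with zeros. Deleting the padded coordinates from the output can only reduce the error. We have
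$$K_j=O\big(\epsilon^{-2}(j+1)^22^{-j}d\big),\qquad1/\eta_j=O\big((j+1)^2/\epsilon\big),\qquad n=O(\log(N/\epsilon)).$$

If $d\le\sqrt N$, use Corollary 4.3. Since $\log(2K_j)=O(\log(2d/\epsilon))$ and $\log N\le2\log(N/d)$, round $j$ uses at most
$$2^{-j}\mathrm{poly}(j+1)\cdot d\log(N/d)\cdot\mathrm{poly}(\epsilon^{-1}\log(2d))$$
rows.

If $d>\sqrt N$, use Corollary 4.4 with each row repeated $\lceil r\rceil$ times. Since $2^n/K_j\le2^{j+1}N/d$, round $j$ uses at most
$$2^{-j}\mathrm{poly}(j+1)\cdot d\cdot\mathrm{poly}(\epsilon^{-1}\log(2N/d))$$
rows.

In both cases, summing over $j$ gives (i). There are at most $n+1$ rounds and all the estimators are fast, which gives (ii) and the time bound in (iii). Lemma 3.2 gives the error bound. ◀

**Optimal construction for small sparsity.** The factor $\mathrm{polylog}(2d)$ above comes entirely from components that act on $\mathrm{poly}(d/\epsilon)$ bits. We now find those components by search.

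▶ **Lemma 4.6.** *An $(n,K,\eta)$-estimator with tolerance $n$ and $O(Kn/\eta^2)$ rows can be found in deterministic time $2^{\mathrm{poly}(nK/\eta)}$. Its columns can be listed in time $\mathrm{poly}(nK/\eta)$, and decoding takes time $2^n\mathrm{poly}(nK/\eta)$.*

**Proof.** Take the code $h$ of Lemma 2.3 with $b=n$, $v=1$, $k=2K$ and $\rho=\eta/128$. It has $D=\Theta(n/\eta)$ positions, with $D\ge128n/\eta$, and an alphabet of size $O(K/\eta)$. Measure every $(h_p)_*x$ directly, and estimate each $x_i$ by the median of its $D$ measurements.

Let $X_p$ be the set of symbols at position $p$ whose noise exceeds $\theta$ in magnitude. Then $\sum_p|X_p|\le nK\le\eta DK/16$. Apply Lemma 3.3 with $1/4$ in place of $\delta$. For all but $\eta K$ indices $i$, more than half of the measurements of $i$ are within $2\theta$ of $x_i$, and so is their median. ◀

▶ **Theorem 4.7.** *For all $1\le d\le N/2$ and $0<\epsilon\le1$, a deterministic preprocessing step of time $2^{\mathrm{poly}(d/\epsilon)}$ specifies a binary matrix $M$ with $N$ columns and $d\log N\cdot\mathrm{poly}(1/\epsilon)$ rows. After it, listing a column and decoding each take time $\mathrm{poly}(\epsilon^{-1}d\log N)$. For all $x$ and $\nu$, the decoder given $Mx+\nu$ outputs a $d$-sparse $\hat x$ with*
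$$\|x-\hat x\|_1\le(1+\epsilon)\,\mathrm{tail}_d(x)+\frac{\epsilon}{\log N}\|\nu\|_1 .$$

**Proof.** Apply Theorem 3.4 to the code of Corollary 2.5(ii), with $k=2K$ and $\rho=\delta\eta/32$. Use Lemma 4.6 on $w'=O(\log(2K/\eta))$ bits as the inner estimator. Its decoding time is $\mathrm{poly}(K/\eta)$.

The result has $O(DwK/\eta^2)=Kn\cdot\mathrm{poly}(1/\eta)$ rows and tolerance $\delta Dw'\ge\delta n$. By (F1) we may raise the tolerance to $n$. Both searches take time $2^{\mathrm{poly}(K/\eta)}$. Now use these estimators in Lemma 3.2 with $r=\log N$, and sum over $j$ as in Theorem 4.5. ◀

Fix $\epsilon$, and let $\gamma>0$ be a sufficiently small absolute constant. If $d\le(\log N)^\gamma$, the whole matrix of Theorem 4.7 can be written down in time $\mathrm{poly}(N)$. If $d\le(\log\log N)^\gamma$, it is strongly explicit. In both cases its $O(d\log(N/d))$ rows match the lower bound of [7].

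## References

1. M. Ajtai, J. Komlós, E. Szemerédi. Deterministic simulation in LOGSPACE. STOC 1987.
2. N. Alon, J. Edmonds, M. Luby. Linear time erasure codes with nearly optimal recovery. FOCS 1995.
3. R. Berinde, A. Gilbert, P. Indyk, H. Karloff, M. Strauss. Combining geometry and combinatorics: a unified approach to sparse signal recovery. arXiv:0804.4666.
4. M. Capalbo, O. Reingold, S. Vadhan, A. Wigderson. Randomness conductors and constant-degree lossless expanders. STOC 2002.
5. M. Cheraghchi, P. Indyk. Nearly optimal deterministic algorithm for sparse Walsh–Hadamard transform. arXiv:1504.07648.
6. G. Cohen, D. Doron, N. Goldgraber. Algebraic-geometric Parvaresh–Vardy subspace designs and rank condensers. arXiv:2609.32834.
7. K. Do Ba, P. Indyk, E. Price, D. Woodruff. Lower bounds for sparse recovery. SODA 2010.
8. A. Gilbert, Y. Li, E. Porat, M. Strauss. For-all sparse recovery in near-optimal time. arXiv:1402.1726.
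9. O. Goldreich, A. Wigderson. Tiny families of functions with random properties. Random Structures & Algorithms 11, 1997.
10. V. Guruswami, C. Umans, S. Vadhan. Unbalanced expanders and randomness extractors from Parvaresh–Vardy codes. J. ACM 56(4), 2009.
11. S. Hoory, N. Linial, A. Wigderson. Expander graphs and their applications. Bull. AMS 43(4), 2006.
12. P. Indyk. Explicit constructions of selectors and related combinatorial structures, with applications. SODA 2002.
13. P. Indyk. Explicit constructions for compressed sensing of sparse signals. SODA 2008.
14. P. Indyk, M. Ružić. Near-optimal sparse recovery in the L1 norm. FOCS 2008.
15. F. G. Jeronimo, T. Mittal, S. Srivastava, M. Tulsiani. Explicit codes approaching generalized Singleton bounds. STOC 2025. See also F. G. Jeronimo, N. Shagrithaya, Probabilistic guarantees to explicit constructions: local properties of linear codes, 2025.
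16. J. Justesen. A class of constructive asymptotically good algebraic codes. IEEE Trans. Inform. Theory 18, 1972.
17. C. Kümmerle, D. Mixon. Explicit restricted isometries with $k=m^{2/3-o(1)}$. arXiv:2611.14475.
18. K. G. Larsen, J. Nelson, H. Nguyen, M. Thorup. Heavy hitters via cluster-preserving clustering. FOCS 2016.
19. Y. Li, V. Nakos. Deterministic heavy hitters with sublinear query time. arXiv:1712.01971.
20. J. Nelson, H. Nguyen, D. Woodruff. On deterministic sketching and streaming for sparse recovery and norm estimation. RANDOM 2012.
21. H. Q. Ngo, E. Porat, A. Rudra. Efficiently decodable compressed sensing by list-recoverable codes and recursion. STACS 2012.
22. E. Porat, M. Strauss. Sublinear time, measurement-optimal, sparse recovery for all. SODA 2012.
23. A. Ta-Shma, C. Umans, D. Zuckerman. Lossless condensers, unbalanced expanders, and extractors. Combinatorica 27, 2007.
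24. E. Upfal. Tolerating a linear number of faults in networks of bounded degree. Information and Computation 115, 1994.

## A Deferred proofs from Section 2

### A.1 Proof of Lemma 2.3

Let $w=\kappa+v$. At each position, independently choose a random polynomial of degree below $k$ over $\mathbb F_{2^{\max\{b,w\}}}$, and truncate its values to $w$ bits.

Fix a set of $l\le k$ inputs, and reveal their $l\Delta$ symbols one at a time. Given the past, each symbol repeats an earlier one at the same position with probability at most $k/2^w$. If the set violates losslessness, there are at least $j=\lceil\rho l\Delta\rceil$ repeats. This has probability at most
$$\binom{l\Delta}{j}\Big(\frac{k}{2^w}\Big)^j\le\Big(\frac{4k}{\rho2^w}\Big)^j\le2^{-vj}\le2^{-(b+2)l}.$$
There are at most $2^{bl}$ sets of size $l$, so the total failure probability is below 1. We find a good code by enumerating all choices of polynomials and testing all sets of size at most $k$. ◀

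### A.2 Proof of Lemma 2.6

Write $\Delta=\Delta_0$. The *sparsity* of a cut $(V_1,V_2)$ is $e(V_1,V_2)/(\Delta\min\{|V_1|,|V_2|\})$. We use the algorithmic Cheeger inequality [11, Section 4] in the following form. If a graph with degrees at most $\Delta$ has a cut of sparsity at most $2\cdot10^{-6}$, then spectral partitioning finds one of sparsity at most $1/100$ in deterministic polynomial time. (Add loops first to make the graph regular.)

**The algorithm.** For each vertex of $F$, let $V$ be the ball of radius $2\lceil\log_{4/3}D\rceil$ around it, and run the following recursion on $V$.

1. If $|V|\le(1+\alpha)D$, list $V$ and stop.
2. Run spectral partitioning on $F[V]$. Stop unless it finds a cut $(V_1,V_2)$ of sparsity at most $1/100$.
3. Enlarge each side separately within $V$. First add, all at once, the vertices with at least $\Delta/4$ edges into that side. Then repeatedly add any vertex with at least $2\Delta/3$ edges into the current set.
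4. Recurse on both enlarged sides.

**Running time.** Let $c=e(V_1,V_2)$, and let $a$ be the size of the smaller side. The first phase of Step 3 adds at most $4c/\Delta$ vertices and leaves at most $5c$ boundary edges in $F[V]$. Each later addition reduces the boundary by at least $\Delta/3$. So each side gains at most $19c/\Delta\le a/5$ vertices. Since $a\le|V|/2$,
$$(1.2a)^2+(|V|-0.8a)^2<|V|^2 .$$
Thus the sum of squared sizes drops at every split, and there are at most $|V|^2$ splits. Each ball has $\mathrm{poly}(D)$ vertices, which gives the time bound.

**A core of the copy.** Fix an induced copy of $G[U]$. Start with $Z=[D]\setminus U$, and repeatedly add to $Z$ any vertex with more than $\Delta/10$ edges of $G$ into $Z$. If $Z$ is empty, nothing is added. If a nonempty $Z$ doubled in size, we would have $e(Z,Z)>\Delta|Z|/10$ with $|Z|\le2\beta D$, contradicting (E1).

So the final set $W=[D]\setminus Z\subseteq U$ has at least $(1-2\beta)D$ vertices, and each of them has at least $0.9\Delta$ edges into $W$. Identify $W$ with its copy in $F$.

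If $Y\subseteq W$ and $|Y|\le D/2$, then (E1) gives $e(Y,W\setminus Y)\ge(0.9-0.51)\Delta|Y|$. Balls in $G[W]$ therefore grow by a factor of at least $4/3$ until they exceed $D/2$ vertices. Any two such large balls intersect, so one of the algorithm's starting balls contains $W$.

**The recursion preserves the core.** Suppose $W\subseteq V$ and $|V|>(1+\alpha)D$. Since degrees in $F$ are at most $\Delta$, the number of edges of $F$ leaving $W$ is at most $e_G(W,Z)\le2\beta\Delta D$. Both $W$ and $V\setminus W$ have at least $\alpha D$ vertices. So this cut has sparsity at most $2\beta/\alpha=2\cdot10^{-6}$, and Step 2 succeeds.

One side of the cut found in Step 2 contains at least $0.49D$ vertices of $W$. By (E2) with $\xi=0.2$, the first phase of Step 3 leaves at most $D/400$ vertices of $W$ outside that side.

Let $Y$ be the set of vertices of $W$ still missing. If $Y$ is nonempty, (E1) gives a vertex of $Y$ with at most $\Delta/10$ edges into $Y$. This vertex has at least $0.8\Delta$ edges into $W\setminus Y$, so the second phase cannot have ended. Hence the enlarged side contains $W$, and by induction so does some listed set. ◀
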